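\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Undecidability of Probability Generation in Multivalued Stochastic Relay Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic relay circuit combines independent random switches, drawn from a finite switch set, into a new random variable. In the multivalued circuits of Lee and Bruck, a switch has $N$ ordered states, and series and parallel connections compute `min' and `max'. The basic question of the subject is which distributions a given switch set can generate. It has been answered for particular switch sets, and Kolpakov answered it for every rational switch set when arbitrary gates are allowed.

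We show that for relay circuits the question has no algorithmic answer. With six states, it is undecidable whether a given rational switch set realizes a given rational distribution. With eleven states, there is one fixed rational switch set for which both exact realization and approximation to arbitrary precision are undecidable. The second result follows from a characterization. A set of $K$-state distributions is a rational affine slice of the distributions realized by some finite rational switch set on $K+9$ states if and only if it is recursively enumerable and its denominators involve finitely many primes. These results hold for series-parallel circuits, for general two-terminal circuits, and for min/max networks that reuse their switches. The main tool is a rigidity theorem, by which two output probabilities force the structure of a circuit of any size.
\end{abstract}

\section{Introduction}

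\subsection{Motivation}
A physical or biological system has only a few kinds of random components, and it can combine them in only a few ways. If the components are events with random times, the simplest combinations are to wait for the first of two events or to wait for both. Lee and Bruck \cite{LeeBruck} modeled such systems by multivalued stochastic relay circuits. They asked which distributions can be built, which components are needed, and how large the circuits must be.

A designer would like a test that takes the available components and a target distribution, and reports whether the target can be built, exactly or at least to any desired accuracy. We will see that there is no such test, because a finite set of random switches can carry out an arbitrary computation.

\subsection{Expressibility of Distributions}
Work on relay circuits has concentrated on specific switch sets. Wilhelm and Bruck \cite{WilhelmBruck} realized all probabilities $a/2^n$ from the switch set $\{\frac12\}$ and all $a/3^n$ from $\{\frac13,\frac23\}$; results of this kind go back to Skhirtladze \cite{Skhirtladze}. Zhou, Loh and Bruck \cite{ZLB} studied $\{\frac1q,\dots,\frac{q-1}q\}$. They found that series-parallel circuits realize all $a/q^n$ when $q$ is a multiple of 2 or 3, but not when $q$ is a larger prime. For $N$ states, Lee and Bruck \cite{LeeBruck} realized all distributions with denominator $q^n$ from $\{\frac12,\frac13,\dots,\frac1q\}$ and deterministic switches.

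When every function of the switches is allowed, there is a complete theory. Kolpakov \cite{Kolpakov} described all closed classes of rational distributions and gave a polynomial-time test for generation. Yashunsky \cite{Yashunsky} surveys the exact and approximate problems for restricted sets of gates. We know of no earlier result on the decidability of either problem for general switch sets in multivalued relay circuits.

Our proofs draw on two other areas. From extremal combinatorics we use the Kruskal--Katona theorem \cite{Kruskal,Katona} and the work of Ellis, Keller and Lifshitz on lexicographic families \cite{EKLbiased,EKLstable}. From Dube \cite{Dube} and Jolivet and Kari \cite{JolivetKari} we take the idea of treating the coordinates of a diagonal affine map as the tapes of an automaton. They used it to prove that properties of self-affine sets, such as meeting the diagonal or having empty interior, are undecidable. Our setting has two further difficulties. The target is a single point, and a circuit is under no obligation to compose its switches in the way we intend.

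\subsection{Multivalued Relays}
A switch has a state in $\{0,\dots,N-1\}$. We write $x\wedge y=\min(x,y)$ for a series connection and $x\vee y=\max(x,y)$ for a parallel connection. We consider three classes of circuits, each contained in the next.
\begin{enumerate}
\item An \emph{sp circuit} is built by series and parallel connections.
\item A \emph{relay circuit} is a two-terminal graph with a separate switch on each edge. Its state is the maximum, over paths between the terminals, of the minimum along the path.
\item A \emph{network} is any expression in $\wedge$ and $\vee$. The same switch may occur in it many times.
\end{enumerate}
A \emph{ladder} is an sp circuit of the form
\[
x_1\wedge(y_1\vee(x_2\wedge(y_2\vee\cdots(x_n\wedge(y_n\vee z))\cdots))),\qquad n\ge0 .
\]

\subsection{Multivalued Stochastic Relays}
A \emph{pswitch} is a switch with a random state, and a \emph{switch set} $S$ is a finite set of distributions. A circuit over $S$ uses finitely many independent pswitches, each with a distribution in $S$, and any deterministic switches. A distribution is \emph{realizable} if it is the distribution of such a circuit. It is \emph{approximable} if it is a limit of realizable distributions.

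We identify a distribution with its \emph{tail vector} $a=(a_1,\dots,a_{N-1})$, where $a_j$ is the probability of a state at least $j$. For independent switches,
\[
(a\wedge b)_j=a_jb_j,\qquad (a\vee b)_j=1-(1-a_j)(1-b_j).
\]

We use the threshold decomposition familiar from stack filters \cite{Stack}. The \emph{level $j$} of a network $C$ is the monotone Boolean function $C_j$ obtained by replacing each pswitch by a Boolean variable, and each deterministic switch by 1 or 0 according to whether its state is at least $j$. Then $C\ge j$ exactly when $C_j$ equals 1 on the indicators that the pswitches are at least $j$. Only the constants depend on $j$, so
\begin{equation}\label{nested}
C_1\ge C_2\ge\dots\ge C_{N-1}
\end{equation}
as Boolean functions. Suppose $C$ realizes $a$ and contains a pswitch with distribution $s$. If fixing that pswitch to $0$ or to $N-1$ gives the distributions $a^0$ and $a^1$, then
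\begin{equation}\label{pivot}
a_j=(1-s_j)a^0_j+s_ja^1_j .
\end{equation}

The results below hold for each of the three circuit classes.
\begin{enumerate}
\item A description of the distributions approximable from one pswitch that gives positive probability to both extreme states (Section II).
\item A rigidity theorem, which gives switch sets and targets for which networks can do no more than ladders (Section III).
\item A simulation of a class of register machines by switch sets (Section IV).
\item Undecidability of realizability for six states, when the switch set is part of the input (Section V).
\item The main theorem, which characterizes the slices realized by rational switch sets on $K+9$ states (Section VI).
\item A fixed switch set on eleven states for which realizability and approximability are undecidable and circuit size has no computable bound (Section VII).
\end{enumerate}
From Section IV on, every construction is a ladder without deterministic switches, and every impossibility proof applies to all networks. This is why the circuit class does not matter.

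\section{Approximation from a Single Pswitch}

We start with a constraint that ties the levels of a network together. For a monotone Boolean function $f$, let $h_f(t)$ be the probability that $f=1$ when the variables are independent and equal to 1 with probability $t$. For an infinite sequence $\xi_1,\xi_2,\dots$ of such bits, with $0<t<1$ and $0\le\alpha\le1$, define
\[
\Lambda_\alpha(t)=\Pr\Big[\sum_i\xi_i2^{-i}\ge1-\alpha\Big].
\]
Then $\Lambda_\alpha(\frac12)=\alpha$, and conditioning on $\xi_1$ gives
\begin{equation}\label{lexrec}
\Lambda_\alpha(t)=\begin{cases}t\,\Lambda_{2\alpha}(t),&\alpha\le\frac12,\\ t+(1-t)\Lambda_{2\alpha-1}(t),&\alpha\ge\frac12.\end{cases}
\end{equation}
If $\alpha$ is a multiple of $2^{-\ell}$, then $\Lambda_\alpha=h_{L_\alpha}$, where $L_\alpha$ accepts the $\alpha2^\ell$ lexicographically largest strings of $\ell$ bits.

The law of $\sum\xi_i2^{-i}$ has no atoms and has support $[0,1]$. Hence $\alpha\mapsto\Lambda_\alpha(t)$ is an increasing homeomorphism of $[0,1]$. We call its inverse the \emph{rank} and denote it by $\rk_t$.

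The next lemma is an integrated form of \cite[Theorem 1.9]{EKLbiased}, which is also proved there from the Kruskal--Katona theorem. We include a proof for completeness.

\begin{lemma}[Rank Monotonicity]\label{rank}
Let $h$ be equal to $h_f$ for a monotone $f$, or a pointwise limit of such functions. Then $\rk_t(h(t))$ is nondecreasing on $(0,1)$.
\end{lemma}
\begin{proof}
Since $\rk_t$ is continuous, we may assume $h=h_f$. Let $s<t$ and let $\alpha$ be a multiple of $2^{-\ell}$. It suffices to show that $h(s)>\Lambda_\alpha(s)$ implies $h(t)\ge\Lambda_\alpha(t)$.

Add dummy variables, and view $f$ and $L_\alpha$ as families of subsets of $\{1,\dots,n\}$. Let $\mathcal F_k$ and $\mathcal L_k$ be their members of size $k$. For a family of $k$-sets, let $\nabla$ denote the $(k+1)$-sets containing one of them. The family $\mathcal L_k$ is an initial segment of the lexicographic order. The Kruskal--Katona theorem therefore says that $|\mathcal F_k|\ge|\mathcal L_k|$ implies $|\nabla\mathcal F_k|\ge|\nabla\mathcal L_k|$.

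We have $\nabla\mathcal F_k\subseteq\mathcal F_{k+1}$. For $k\ge\ell$ we also have $\nabla\mathcal L_k=\mathcal L_{k+1}$, because $L_\alpha$ depends on only $\ell$ variables. So for $k\ge\ell$, the numbers $\Delta_k=|\mathcal F_k|-|\mathcal L_k|$ are negative below some index $k_0$ and nonnegative from $k_0$ on. Put
\[
D_n(t)=\sum_{k=\ell}^n\Delta_kt^k(1-t)^{n-k}.
\]
After division by $t^{k_0}(1-t)^{n-k_0}$, every term is nondecreasing in $t$. Thus $D_n(s)>0$ implies $D_n(t)>0$. As $n\to\infty$, $D_n$ tends to $h-\Lambda_\alpha$ pointwise on $(0,1)$, and the claim follows.
\end{proof}

Together with the block-interval construction of \cite{LeeBruck}, this settles approximation from one pswitch.

\begin{theorem}[Single Pswitch]\label{single}
Let $S=\{s\}$ with $s_1<1$ and $s_{N-1}>0$. In each of the three circuit classes, $a$ is approximable if and only if
\[
\rk_{s_1}(a_1)\ge\rk_{s_2}(a_2)\ge\dots\ge\rk_{s_{N-1}}(a_{N-1}).
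\]
\end{theorem}
\begin{proof}
A network has $a_j=h_{C_j}(s_j)$, so it satisfies the inequalities by Lemma \ref{rank} and (\ref{nested}). The inequalities are preserved under limits.

For the converse, it is enough to realize $a$ by an sp circuit when its ranks $\alpha_1\ge\dots\ge\alpha_{N-1}$ are multiples of $2^{-\ell}$. If $\ell=0$, a deterministic switch does this. Otherwise, by induction, take circuits $C'$ and $C''$ with ranks $\max(2\alpha_j-1,0)$ and $\min(2\alpha_j,1)$. By (\ref{lexrec}), the circuit $C'\vee(s\wedge C'')$ realizes $a$.
\end{proof}

\section{Rigidity}

We now study what happens when the first and last ranks are equal. Let $c=\Lambda_{1/5}$ and $d=\Lambda_{4/5}$. By (\ref{lexrec}),
\begin{equation}\label{cd}
c(t)=t^2d(t),\qquad 1-d(t)=(1-t)^2(1-c(t)).
\end{equation}
Hence $c(t)=t^3(2-t)/(1-t^2(1-t)^2)$. This is rational for rational $t$, and it tends to $0$ and $1$ at the two ends of the interval.

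\emph{Definition (Rigid switch set).} Fix $0<p<\frac12<q<1$. A distribution is \emph{$c$-tight} if the first and last entries of its tail vector are $c(q)$ and $c(p)$. It is \emph{$d$-tight} if they are $d(q)$ and $d(p)$. A switch set $S=X\cup Y\cup\{z\}$ is \emph{rigid} if
\begin{itemize}
\item every $x\in X$ has first entry $q^2$ and last entry $p^2$;
\item every $y\in Y$ has first entry $1-(1-q)^2$ and last entry $1-(1-p)^2$;
\item $z$ is $c$-tight.
\end{itemize}
There is no condition on the other entries.

\begin{theorem}[Rigidity Theorem]\label{rigid}
Let $S$ be rigid, and let $a$ be approximable by networks over $S$.
\begin{enumerate}
\item If $a$ is $c$-tight, then either $a=z$, or $a=x\wedge b$ with $x\in X$ and $b$ $d$-tight.
\item If $a$ is $d$-tight, then $a=y\vee b$ with $y\in Y$ and $b$ $c$-tight.
\end{enumerate}
In both cases $b$ can be chosen approximable by networks. If $a$ is realized by a network, then $b$ can be chosen so that it is realized by a network with fewer pswitches.
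\end{theorem}

The proof needs a way to locate the outermost switch. Let $\mu$ be the uniform measure on a Boolean cube, and write $\mu(f)$ for $\mu(f=1)$. The total influence $I[f]$ is the expected number of variables whose flip changes $f$. For monotone $f$, the Margulis--Russo formula says that $I[f]=h_f'(\frac12)$. We use the following published result.

\emph{Stability theorem (Ellis, Keller and Lifshitz \cite[Theorem 1.5]{EKLstable}).} There is an absolute constant $C_0$ with the following property. For every Boolean function $f$, with $\alpha=\mu(f)$, some function $g$ obtained from $L_\alpha$ by permuting and complementing variables satisfies $\mu(f\ne g)\le C_0(I[f]-I[L_\alpha])$.

\begin{lemma}[Controlling Variable]\label{control}
Let $\alpha\in\{\frac15,\frac45\}$, and let $f_n$ be monotone Boolean functions with $h_{f_n}(t)\to\Lambda_\alpha(t)$ for all $t\in[p,\frac12]$. Then there are variables $\zeta_n$ such that
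\[
\mu(f_n\mid\zeta_n=0)\to0\ \text{ if }\alpha=\tfrac15,\qquad \mu(f_n\mid\zeta_n=1)\to1\ \text{ if }\alpha=\tfrac45 .
\]
\end{lemma}
\begin{proof}
Iterating (\ref{lexrec}) writes $\Lambda_\beta(t)$ as a series. Its $k$th term depends on the first $k$ binary digits of $\beta$, and is either zero or a product of $k$ factors $t$ and $1-t$. The derivative of this term is at most $k\max(t,1-t)^{k-1}$ in absolute value. So $\Lambda_\beta$ is differentiable, and $\beta\mapsto\Lambda_\beta'(\frac12)$ is continuous at the non-dyadic point $\alpha$. Let $\kappa=\Lambda_\alpha'(\frac12)$.

Write $h_n=h_{f_n}$. If $\delta_n\to0$ slowly enough, then $(h_n(\frac12)-h_n(\frac12-\delta_n))/\delta_n\to\kappa$. The mean value theorem gives $t_n\in(\frac12-\delta_n,\frac12)$ with $h_n'(t_n)\to\kappa$. The numbers $\epsilon_n=h_n(\frac12)-h_n(t_n)$ tend to 0. They are positive for large $n$, since $f_n$ is then not constant.

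Form a random function $g_n$ on the same cube by substituting 0 for each variable of $f_n$ independently with probability $1-2t_n$. Then $g_n$ is monotone, $g_n\le f_n$, and $\mathbb E\,h_{g_n}(t)=h_n(2t_nt)$. Consequently
\[
\mathbb E\,\mu(f_n\ne g_n)=\epsilon_n,\qquad \mathbb E\,I[g_n]=2t_nh_n'(t_n)\to\kappa .
\]
Fix an outcome for which $I[g_n]+\mu(f_n\ne g_n)/\sqrt{\epsilon_n}$ is at most its expectation. Then $I[g_n]\le\kappa+o(1)$ and $\mu(f_n\ne g_n)\to0$. In particular $\mu(g_n)\to\alpha$, so $I[L_{\mu(g_n)}]\to\kappa$.

By the stability theorem, $g_n$ and therefore $f_n$ are within $o(1)$ of a permuted and complemented copy of $L_{\mu(g_n)}$. On some half-cube, given by fixing one variable $\zeta_n$, this copy is identically 0 if $\alpha=\frac15$ and identically 1 if $\alpha=\frac45$. Since $\mu(f_n\mid\zeta_n=0)\le\mu(f_n\mid\zeta_n=1)$, the conclusion holds whichever value defines the half-cube.
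\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
Take networks $C^{(n)}$ whose distributions tend to $a$. If $a$ is realized by a network, take the constant sequence. In case 1, let $\alpha=\frac15$ and consider level 1 of $C^{(n)}$. In case 2, let $\alpha=\frac45$ and consider level $N-1$.

In this Boolean function, replace the variable of each pswitch by a function of its own fresh bits:
\begin{itemize}
\item the `and' of two bits, for a pswitch in $X$;
\item the `or' of two bits, for a pswitch in $Y$;
\item the indicator of $\sum\xi_i2^{-i}\ge\frac45$, for a pswitch with distribution $z$.
\end{itemize}
Call the result $F_n$, and let $h_n(t)=\Pr[F_n=1]$ when all bits have bias $t$. The three replacements equal 1 with probabilities $t^2$, $1-(1-t)^2$ and $c(t)$. At $t=q$ these are the first entries of the pswitches, and at $t=p$ they are the last entries. By (\ref{nested}),
\[
\liminf h_n(p)\ge a_{N-1}=\Lambda_\alpha(p),\qquad \limsup h_n(q)\le a_1=\Lambda_\alpha(q).
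\]

Truncating one infinite sum after $\ell$ bits changes its indicator with probability at most $\max(t,1-t)^\ell$. So Lemma \ref{rank} applies to $h_n$. It gives $\rk_t(h_n(t))\to\alpha$, and hence $h_n(t)\to\Lambda_\alpha(t)$, for every $t\in[p,q]$. Apply Lemma \ref{control} to truncations that differ from $F_n$ with probability at most $1/n$ for all $t\in[p,q]$. We obtain bits $\zeta_n$ for which its conclusion holds with $F_n$ in place of $f_n$.

Consider the pswitch that owns $\zeta_n$. Let $h_n^0(t)\le h_n(t)\le h_n^1(t)$ be the probabilities of $F_n=1$ when the variable of that pswitch is fixed to 0 and to 1. Lemma \ref{rank} also applies to $h_n^0$ and $h_n^1$.

Pass to a subsequence on which this pswitch has a fixed distribution $s$, and on which the distributions obtained by fixing it to $0$ and to $N-1$ converge, say to $a^0$ and $a^1$. For a constant sequence, we may assume that it is always the same pswitch. Then (\ref{pivot}) holds, and $a^0$ and $a^1$ are approximable. For a constant sequence they are realized with fewer pswitches.

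\emph{Case 1.} The probability $\mu(F_n\mid\zeta_n=0)$ tends to 0, and it is a convex combination of $h_n^0(\frac12)$ and $h_n^1(\frac12)$. Hence $h_n^0(\frac12)\to0$. If $s$ were in $Y$, the weight of $h_n^1(\frac12)$ would be $\frac12$. This is impossible because $h_n^1(\frac12)\ge h_n(\frac12)\to\frac15$.

So $s\in X$ or $s=z$. Put $(\varphi(t),\beta)=(t^2,\frac45)$ in the first case and $(c(t),1)$ in the second. Then
\[
c=\varphi\Lambda_\beta,\qquad h_n=(1-\varphi)h_n^0+\varphi h_n^1 .
\]
Evaluating at $\frac12$ gives $h_n^1(\frac12)\to\beta$. By Lemma \ref{rank}, $\liminf h_n^1(q)\ge\Lambda_\beta(q)$. Evaluating at $q$ now gives $h_n^0(q)\to0$.

This says that $a_1^0=0$. Tail vectors are nonincreasing, so $a^0=0$ and $a=s\wedge a^1$. If $s\in X$, then $a^1$ is $d$-tight by (\ref{cd}). If $s=z$, then $a^1_{N-1}=1$, so all entries of $a^1$ are 1 and $a=z$.

\emph{Case 2.} The probability $1-\mu(F_n\mid\zeta_n=1)$ tends to 0, and it is a convex combination of $1-h_n^0(\frac12)$ and $1-h_n^1(\frac12)$. Hence $h_n^1(\frac12)\to1$. The replacement for a pswitch in $X\cup\{z\}$ equals 1 only if its first two bits are both 1. For such a pswitch, the weight of $1-h_n^0(\frac12)$ would be at least $\frac12$. This is impossible because $1-h_n^0(\frac12)\ge1-h_n(\frac12)\to\frac15$.

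So $s\in Y$, and
\[
1-h_n=(1-t)^2(1-h_n^0)+(1-(1-t)^2)(1-h_n^1).
\]
Evaluating at $\frac12$ gives $h_n^0(\frac12)\to\frac15$. By Lemma \ref{rank}, $\limsup h_n^0(p)\le c(p)$. Evaluating at $p$ and using (\ref{cd}) gives $h_n^1(p)\to1$.

This says that $a^1_{N-1}=1$. So all entries of $a^1$ are 1 and $a=s\vee a^0$. By (\ref{cd}), $a^0$ is $c$-tight.
\end{proof}

By induction, a $c$-tight distribution realized by a network with $n$ pswitches is also realized by a ladder with at most $n$ pswitches.

It may help to see why the number $\frac15$ appears. Its binary expansion $0.00110011\ldots$ prescribes two series connections, then two parallel connections, and so on forever. A pswitch in $X$ or $Y$ stands for one such pair, and $z$ stands for the entire remaining tail. The two outer levels therefore dictate the shape of the circuit. They leave its length free, and they leave the choice of pswitches within $X$ and $Y$ free. We use these choices to compute on the inner levels.

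\section{Simulating Register Machines}

Removing one rung from a ladder applies an expanding affine map to each level. This suggests the following model.

\emph{Definition (Expanding machine).} An expanding machine with $r$ real registers is a finite directed multigraph with nodes $1,\dots,V$ and edges $1,\dots,E$. It has a start node and a halt node. Traversing the edge $e$ replaces each register $u_i$ by
\[
\lambda_{e,i}u_i-\delta_{e,i},
\]
where $\lambda_{e,i}\ge2$ and $|\delta_{e,i}|\le\lambda_{e,i}-1$ are rational. The machine has no tests, so a run may follow any path. A run is \emph{halting} if it is finite and ends at the halt node with all registers 0. It is \emph{bounded} if it is infinite and its registers stay bounded.

If $|u_i|>1$, then $|u_i|-1$ at least doubles in every later step. So halting runs and bounded runs stay in $[-1,1]^r$.

The entries of a tail vector must be ordered, and this limits the machines we can simulate. Call a machine \emph{valley-shaped} if there is an index $1\le\ell<r$ such that every edge satisfies
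\[
\lambda_{e,1}\ge\dots\ge\lambda_{e,\ell}\qquad\text{and}\qquad\lambda_{e,\ell+1}\le\dots\le\lambda_{e,r}.
\]
Every machine with two registers is valley-shaped.

\begin{theorem}[Simulation Theorem]\label{sim}
From a valley-shaped machine with $r$ registers, one can compute a rational switch set on $r+4$ states and positive rationals $p,q,\epsilon,\eta,\omega_1,\dots,\omega_r$ with the following property. For every node $v$ and every $u\in[-1,1]^r$,
\[
\Phi_v(u)=\big(c(q),\ 1-v\epsilon,\ \omega_1+\eta u_1,\ \dots,\ \omega_r+\eta u_r,\ c(p)\big)
\]
is a tail vector. It is realizable if and only if there is a halting run from $(v,u)$. It is approximable if and only if there is a halting or bounded run from $(v,u)$.
\end{theorem}
\begin{proof}
The switch set consists of $z=\Phi_{\rm halt}(0)$ and two distributions $x_e,y_e$ for each edge $e$. We choose their entries so that, if $e$ leads from $v$ to $v'$ and maps $u$ to $u'$, then
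\begin{equation}\label{rung}
\Phi_v(u)=x_e\wedge(y_e\vee\Phi_{v'}(u')).
\end{equation}
This will hold entry by entry for all $u\in\mathbb R^r$.

\emph{Part 1: The register levels.} Take an integer $H>1+\max\lambda_{e,i}$. Let $\omega_i=1-H^{-(\ell+1-i)}$ for $i\le\ell$, and $\omega_i=H^{-(i-\ell)}$ for $i>\ell$. These numbers decrease strictly. For an edge $e$ and a register $i$, put
\[
\beta=1/\lambda_{e,i},\qquad \gamma=(1-\beta)\omega_i+\eta\beta\delta_{e,i}.
\]
At level $i+2$, give $x_e$ and $y_e$ the entries $x=\gamma+\beta$ and $y=\gamma/(\gamma+\beta)$. The rung then acts by $t\mapsto x(y+(1-y)t)=\gamma+\beta t$. This maps $\omega_i+\eta u_i'$ to $\omega_i+\eta u_i$, as (\ref{rung}) requires.

We must check that these entries decrease with $i$. At $\eta=0$ they lie in $(0,1)$ and satisfy
\[
1-x=(1-1/\lambda_{e,i})(1-\omega_i),\qquad \frac{y}{1-y}=(\lambda_{e,i}-1)\,\omega_i .
\]
Consider the step from $i$ to $i+1$.
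\begin{itemize}
\item The first product increases strictly. For $i\le\ell$, its second factor grows by a factor of at least $H-1>2$, while its first factor stays in $[\frac12,1)$. For $i>\ell$, the first factor does not decrease and the second increases.
\item The second product decreases strictly. For $i\ge\ell$, its second factor shrinks by a factor of at least $H-1$, while its first factor stays in $[1,H-1)$. For $i<\ell$, the first factor does not increase and the second decreases.
\end{itemize}
Choose $\eta>0$ so small that these strict inequalities persist and the intervals $[\omega_i-\eta,\omega_i+\eta]$ are disjoint subsets of $(0,1)$.

\emph{Part 2: The remaining levels.} Let $k_e=(V+1)^e$ and $M=(V+1)^{E+1}$. For an edge $e$ from $v$ to $v'$, define the entries at level 2 by
\[
x_{e,2}=\frac{1-v\epsilon}{1-k_ev'\epsilon^2},\qquad y_{e,2}=1-k_e\epsilon .
\]
These satisfy (\ref{rung}). Choose $\epsilon<1/(4M^3)$ so small that these entries and all the numbers $1-v\epsilon$ exceed every entry and interval of Part 1. They are all less than 1.

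Give $x_e$ and $y_e$ the first and last entries required of a rigid switch set. These satisfy (\ref{rung}) by (\ref{cd}). Finally, take $q$ close to 1 and $p$ close to 0. Then $x_e$, $y_e$ and $\Phi_v(u)$, for $u\in[-1,1]^r$, are strictly decreasing vectors with entries in $(0,1)$. Each choice involves finitely many strict rational inequalities, so it can be made effectively.

\emph{Part 3: From runs to circuits.} By (\ref{rung}), the edges of a halting run give a ladder that realizes $\Phi_v(u)$. For a bounded run, form the ladder of its first $n$ edges, ending in $z$. Every rung contracts every level by a factor bounded away from 1. So these ladders converge to $\Phi_v(u)$.

\emph{Part 4: From circuits to runs.} Write $\bar b=1-b_2$ for a tail vector $b$. By Theorem \ref{rigid}, an approximable $c$-tight vector $b\ne z$ has the form $x_e\wedge(y_{e'}\vee b')$, where $b'$ is again approximable and $c$-tight. Then
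\[
\bar b=\bar x_e+x_{e,2}\,k_{e'}\epsilon\,\bar b'.
\]
If $e$ leaves the node $v$, then $v\epsilon-M\epsilon^2\le\bar x_e\le v\epsilon$. Using $\bar b'\le1$, we find $\bar b\le2M\epsilon$, which is also true for $z$. Applying this bound to $b'$ gives
\begin{equation}\label{near}
|\bar b/\epsilon-v|\le2M^2\epsilon .
\end{equation}
For $b=z$, (\ref{near}) holds with $v$ the halt node.

Now suppose that $\Phi_v(u)$ is approximable, for some $u\in\mathbb R^r$. If it equals $z$, then $v$ is the halt node and $u=0$. Otherwise $\Phi_v(u)=x_e\wedge(y_{e'}\vee b)$ with $b$ approximable and $c$-tight. By (\ref{near}), the edge $e$ leaves $v$. Let it enter $v'$ and map $u$ to $u'$.

The equation at level 2 becomes $k_{e'}\bar b/\epsilon=k_ev'$. By (\ref{near}) for $b$, some node $v''$ satisfies
\[
|k_ev'-k_{e'}v''|\le2M^3\epsilon<1 .
\]
So these two integers are equal. Since $1\le v',v''\le V$, this forces $e'=e$. A rung is injective at each level, so (\ref{rung}) gives $b=\Phi_{v'}(u')$.

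Repeating this step produces either a halting run or an infinite run. An infinite run is bounded, because each $\omega_i+\eta u_i$ remains a probability. If $\Phi_v(u)$ is realizable, the number of pswitches falls at each step, so the run is halting.
\end{proof}

\section{Realizing 6-state Distributions}

We program expanding machines with two operations, reading and guessing.

Code the symbols of an alphabet by distinct numbers in $\{0,3,6,\dots\}$, and take an integer base $B\ge2$ larger than every code. For a word $w$, let $[w]=\sum_iw_iB^{-i}\in[0,1)$. To \emph{read} a nonempty word $w$ is to apply
\[
u\mapsto B^{|w|}(u-[w]).
\]
This is an allowed register operation, and it is the same as reading the symbols of $w$ one at a time. It takes $[ww']$ to $[w']$. A read is \emph{legal} if its result lies in $[-1,1]$.

\begin{lemma}[Reading]\label{read}
If two words can be read legally from the same value, then one is a prefix of the other.
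\end{lemma}
\begin{proof}
A register never returns to $[-1,1]$ after leaving it, so prefixes of legal reads are legal. At the first position where the words differed, the two results would differ by at least 3.
\end{proof}

An expanding machine cannot write a word into a register, since writing is a contraction. It can, however, guess the word by using a multiplier that is not an integer. Fix an integer $G\ge2$ and put $P=BG+1$. A \emph{guess step} is any of the maps
\[
u\mapsto(Pu-j)/G,\qquad j\in\mathbb Z,\quad |j|\le P/2 .
\]
Its multiplier is $\lambda=B+1/G$, and it is allowed because $|j|/G\le\lambda/2\le\lambda-1$. The following argument is the division algorithm of rational base numeration \cite{AFS}.

\begin{lemma}[Guessing]\label{guess}
Every $u\in G^{-n}\mathbb Z$ with $|u|<1$ can be reached from 0 in exactly $n$ guess steps.
\end{lemma}
\begin{proof}
For $n=0$ we have $u=0$. Otherwise write $u=U/G^n$. Since $P$ and $G$ are coprime, some $j$ with $|j|\le P/2$ makes $U+jG^{n-1}$ divisible by $P$. The predecessor
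\[
\frac{Gu+j}{P}=\frac{U+jG^{n-1}}{PG^{n-1}}
\]
then lies in $G^{-(n-1)}\mathbb Z$. Its absolute value is at most $|u|/2+\frac12<1$, so induction applies.
\end{proof}

\begin{theorem}[Undecidability for 6 States]\label{six}
No algorithm decides, given a rational switch set and a rational distribution on six states, whether the distribution is realizable.
\end{theorem}
\begin{proof}
Post's correspondence problem \cite{Post} gives pairs $(g_i,g_i')$ of nonempty words over two letters. It asks whether $g_{i_1}\cdots g_{i_n}=g'_{i_1}\cdots g'_{i_n}$ for some nonempty sequence of indices, and it is undecidable. Code the letters by 3 and 6, and take $B=G=7$.

We use two registers and two nodes. The loops at the start node apply the same guess step to both registers. For each $i$ there is an edge from the start node to the halt node, and a loop at the halt node. Both read $g_i$ on the first register and $g_i'$ on the second.

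A halting run from $(0,0)$ guesses a common value $u$ and then reads words $w=g_{i_1}\cdots g_{i_n}$ and $w'=g'_{i_1}\cdots g'_{i_n}$, with $n\ge1$ and $[w]=u=[w']$. The digits are nonzero, so $w=w'$. Conversely, a solution $w=w'$ gives a halting run, because $[w]$ can be guessed by Lemma \ref{guess}. By Theorem \ref{sim}, $\Phi_{\rm start}(0,0)$ is realizable exactly when there is a solution.
\end{proof}

\section{Realizing Enumerable Sets of Distributions}

We now fix the switch set and let the target vary. For a $K$-state distribution $\pi$, let $\hat\pi$ be the distribution on $K+9$ states obtained by moving $\pi$ to the states $5,\dots,K+4$. A \emph{slice} is a map
\[
\pi\mapsto(1-\theta)\rho+\theta\hat\pi ,
\]
where $\rho$ is a rational distribution on $K+9$ states and $\theta\in(0,1)$ is rational. It mixes $\pi$ with a fixed background distribution.

We write $\mathbb Z[1/m]$ for the fractions whose denominator is a power of $m$. A closed set of tail vectors is \emph{effectively closed} if the closed rational boxes disjoint from it can be recursively enumerated.

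\begin{theorem}[Main Theorem]\label{main}
Let $K,m\ge2$, and let $A\subseteq Z$ be sets of $K$-state distributions. Suppose that $A$ is recursively enumerable with all probabilities in $\mathbb Z[1/m]$, and that $Z$ is effectively closed. Then there are a rational switch set on $K+9$ states and a slice such that, for every $K$-state distribution $\pi$,
\begin{align*}
(1-\theta)\rho+\theta\hat\pi\ \text{ is realizable}&\iff\pi\in A,\\
(1-\theta)\rho+\theta\hat\pi\ \text{ is approximable}&\iff\pi\in Z.
\end{align*}
The same switch set and slice serve for sp circuits, relay circuits and networks.
\end{theorem}

The machine of Section V is not enough for two reasons. First, it can guess forever, so its target is always approximable. Second, a register that holds the input loses a digit in every step, so the input must be recorded as it arrives. We deal with both by using an automaton that records its input in rounds of fixed lengths.

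Put $k=K-1$. Let $A'\subseteq Z'\subseteq[0,1/m]^k$ consist of the tail vectors in $A$ and $Z$, divided by $m$. An \emph{input symbol} is an element of $\{0,\dots,m-1\}^k$. For a finite or infinite sequence $\sigma$ of input symbols, let $\val(\sigma)=\sum_i\sigma_im^{-i}$.

\subsection{Doubling Automata}

\emph{Definition (Doubling automaton).} A doubling automaton is a nondeterministic finite automaton with a work word, which starts as a single letter $W_0$. Round $j=0,1,\dots$ scans the word $W_j$ from left to right in $2^j$ steps. In each step the automaton scans one letter, learns whether it is the last, consumes one input symbol, and emits two letters. The emitted letters form $W_{j+1}$. The automaton may have no available move, and it may accept at the end of a round.

\begin{lemma}[Recording the Input]\label{doubling}
There is a doubling automaton with the following properties.
\begin{enumerate}
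\item It has an infinite computation on an infinite input $\sigma$ if and only if $\val(\sigma)\in Z'$.
\item The values $\val(\tau)$ of the finite inputs $\tau$ after which it can accept form the set $A'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each step the automaton emits an updated copy of the scanned cell, followed by a new cell that permanently stores the input symbol. Thus $W_i$ stores the first $2^i-1$ input symbols, which we call $\tau_i$. For $j<i$ and $0\le s<2^j$, symbol number $2^j+s$ is in position $(2s+1)2^{i-j-1}$, counting from 0. So $\tau_i$ can be recovered from $W_i$ in linear space.

Let $T_A$ be the set of finite inputs $\tau$ with $\val(\tau)\in A'$. Let $T_Z$ be the set of those for which the box $\val(\tau)+[0,m^{-|\tau|}]^k$ is disjoint from $Z'$. Both sets are recursively enumerable.

Consider the following test on $W_i$. It runs enumerators for $T_A$ and $T_Z$ for $i$ steps. It \emph{rejects} if a listed member of $T_Z$ is a prefix of $\tau_i$. Otherwise, it \emph{approves} if $\tau_i$ is a listed member of $T_A$ followed by zeros. Otherwise it gives no verdict. The test always terminates and uses linear space. With a large enough alphabet, a deterministic one-tape Turing machine can perform it on a work track within the cells of $W_i$.

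The automaton works in epochs. The first round of an epoch marks all the scanned cells as active and initializes their work tracks. Cells created during the epoch are inactive. Each later round performs one step of the Turing machine on the active cells and copies the inactive cells. A move of the head to the left is guessed at the preceding active cell and checked at the next one.

When the test ends, the automaton has no move if the test rejected. If the test approved and every symbol consumed during the epoch was zero, the automaton may accept. Whenever the test did not reject, it may begin a new epoch.

An infinite computation completes infinitely many tests. So one exists exactly when no prefix of $\sigma$ lies in $T_Z$. Since $Z'$ is closed, this means $\val(\sigma)\in Z'$, which proves the first property.

An accepted input is a member of $T_A$ followed by zeros, so its value is in $A'$. Conversely, every point of $A'$ is $\val(\tau)$ for a finite $\tau$. On the input $\tau00\cdots$ no test rejects, because $A'\subseteq Z'$, and every sufficiently late test approves. This proves the second property.
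\end{proof}

\subsection{Storing Words in Registers}

To store a word, we guess it in two registers at once. One register reads the word while it is being emitted, which checks the guess. The other reads it one round later, which recalls it. A pair of registers needs a third round to prepare its next guess, so three pairs take turns.

\begin{lemma}[Machine for a Doubling Automaton]\label{machine}
There is a valley-shaped machine with $k+6$ registers with the following property. Start it at its start node with registers $(0,0,0,u,0,0,0)$, where $u\in[0,1]^k$. It has a halting run if and only if $u\in A'$. It has a halting or bounded run if and only if $u\in Z'$.
\end{lemma}
\begin{proof}
\emph{Part 1: Construction.} Until the halt node is reached, each edge performs one step of the automaton of Lemma \ref{doubling}. An edge that consumes the symbol $\sigma_i$ applies $u\mapsto mu-\sigma_i$ to the $k$ middle registers. The nodes store the state of the automaton and the finite bookkeeping described below. They also store the short words $W_0,\dots,W_5$.

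The other six registers form pairs $0,1,2$. Each pair has a \emph{lead} register and a \emph{lag} register. Their alphabet has a blank with code 0, an end marker $\#$, and a plain and a flagged copy of each letter of the automaton. The last letter of each $W_j$ is flagged, and the others are plain. Choose $B_0\ge m$ larger than every code, and let $B_1=B_0^9$ and $B_2=B_1^9$. Pair $g$ uses $B=B_g$ and $G=B_g^{22}$.

For $j\ge6$, the word $W_j$ is assigned to pair $j\bmod3$, which acts as follows.
\begin{itemize}
\item \emph{Round $j-2$ (prepare).} The pair goes through four phases in order.
\begin{enumerate}
\item[(a)] For any number of steps, the lead reads one blank and the lag reads nine.
\item[(b)] In one step, both registers read $\#$.
\item[(c)] For any number of steps, both registers take the same guess step.
\item[(d)] For any number of steps, the lead reads nine blanks and the lag reads one.
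\end{enumerate}
In the first preparation of a pair, (a) and (b) are omitted. In later preparations, no edge lets the round end without (b).
\item \emph{Round $j-1$ (check).} In each step, the lead reads the two letters being emitted and the lag reads one blank.
\item \emph{Round $j$ (recall).} In each step, the lead reads one blank and the lag reads one letter, which the automaton takes as its scanned letter. The round ends when this letter is flagged.
\end{itemize}
Before its first preparation, a pair reads one blank per step on both registers. An accepting step leads to the halt node. The loops there multiply the middle registers by $m$ and read any one symbol on each of the other six registers.

All multipliers of pair $g$ lie in $[B_g,B_g^9]$. Order the registers as the leads of pairs $2,1,0$, then the middle registers, then the lags of pairs $0,1,2$. The machine is then valley-shaped with $\ell=3$.

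\emph{Part 2: Runs are computations.} Take a halting or bounded run. All its reads are legal. We show by induction that, for each $j\ge6$ that the run reaches, the two registers assigned to $W_j$ are equal after phase (c), and $W_j$ is recalled correctly.

In the first preparation of a pair, both registers start phase (c) at 0, so they end it equal. Suppose now that they are equal after phase (c). From their common value, the lead reads blanks and then the emitted word $W_j$. The lag reads blanks and then letters. By Lemma \ref{read}, these letters are those of $W_j$, in order. So the recall round ends exactly when $W_j$ is exhausted.

If the run completes the next phase (b), each register has read a word whose only $\#$ is its last symbol. By Lemma \ref{read}, these words are equal. So the registers are equal again, and they stay equal through phase (c). This completes the induction, and the run follows a genuine computation of the automaton.

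After the input $\tau$ is consumed, the middle registers hold $m^{|\tau|}(u-\val(\tau))$. If the run enters the halt node at this point, that vector must be 0. Then $u\in A'\subseteq Z'$ by Lemma \ref{doubling}. If the run never enters the halt node, it is a bounded run that consumes an infinite input $\sigma$. Then $u=\val(\sigma)$, and $u\in Z'$ by the same lemma.

\emph{Part 3: Computations are runs.} If $u\in A'$, fix an accepting computation on an input of value $u$. If $u\in Z'$, fix an infinite computation on an input of value $u$. We must choose the guesses and the lengths of the phases.

Let $R=2^{j-2}\ge16$ be the length of the round that prepares $W_j$. Give $R/16$ steps to phase (a), if it is present, and $R/4$ steps to phase (d). This leaves at least $11R/16-1\ge R/2$ steps for phase (c). Suppose both registers are 0 when phase (c) begins, as they are the first time. We guess the value of the word
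\[
0^{9R/4}\;W_j\;0^{9R/2}\;\# .
\]
If the computation accepts before it emits $W_j$, use any word of length $4R$ in its place. The displayed word has length $43R/4+1\le11R$, so its value lies in $G^{-R/2}\mathbb Z$. By Lemma \ref{guess}, it can be guessed in exactly the available number of steps.

The lead reads all $9R/4$ leading blanks in phase (d). The lag reads $R/4$ of them in phase (d) and the other $2R$ in the check round. So each register reaches $W_j$ at the right time.

The lead reads $4R$ trailing blanks in the recall round. The next preparation has length $8R$, so its phase (a) has $R/2$ steps. In these steps the lead reads $R/2$ more blanks and the lag reads $9R/2$. Both registers then read $\#$ and return to 0, ready for the next guess.

An infinite computation therefore gives a bounded run. For an accepting computation, the middle registers are 0 at the moment of acceptance. This moment is the end of a round, so each of the other registers holds the value of a finite word. The loops at the halt node read these words, followed by blanks if needed, and the run halts.
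\end{proof}

\subsection{Characterization of Slices}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{sim} to the machine of Lemma \ref{machine}. This gives a rational switch set on $k+10=K+9$ states. Viewing $\pi$ as a tail vector, the distribution
\[
\Phi_{\rm start}(0,0,0,\pi/m,0,0,0)
\]
is realizable exactly when $\pi\in A$, and approximable exactly when $\pi\in Z$.

It remains to write this family as a slice. Let $\theta=\eta/m$, and let $\chi$ be the vector with 1 in its first five entries and 0 elsewhere. The tail vector of $\hat\pi$ consists of five ones, then $\pi$, then four zeros. So the displayed distribution is $(1-\theta)\rho+\theta\hat\pi$, where
\[
\rho=\frac{\Phi_{\rm start}(0)-\theta\chi}{1-\theta}.
\]
Since $\omega_3-\theta>\omega_4$, the entries of $\rho$ decrease and lie in $[0,1]$. Thus $\rho$ is a rational distribution.
\end{proof}

\begin{corollary}[Realizable Slices]\label{char}
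Fix one of the three circuit classes, and let $A$ be a set of $K$-state distributions. The following are equivalent.
\begin{enumerate}
\item For some rational switch set on $K+9$ states and some slice, $A$ is the set of $\pi$ for which $(1-\theta)\rho+\theta\hat\pi$ is realizable.
\item For some $m$, all probabilities in $A$ lie in $\mathbb Z[1/m]$, and $A$ is recursively enumerable.
\end{enumerate}
\end{corollary}
\begin{proof}
The second statement implies the first by Theorem \ref{main}, with $Z$ the set of all distributions. Conversely, we can enumerate all circuits, compute their distributions, and keep those that lie on the slice. For $m$, take a common multiple of the numerator of $\theta$ and of all denominators in the switch set, in $\rho$ and in $\theta$.
\end{proof}

This parallels Matiyasevich's theorem \cite{Matiyasevich} that the Diophantine sets are exactly the recursively enumerable sets. Apart from the restriction on primes, the only general property of a realizable slice is that its members can be listed.

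\section{Applications}

We return to the three design questions of the introduction. The first and third concern what can be built and how large the circuit must be.

\begin{corollary}[A Fixed Switch Set]\label{fixed}
There is a rational switch set on eleven states for which the following hold in each of the three circuit classes.
\begin{enumerate}
\item The realizable rational distributions form a complete recursively enumerable set. In particular, realizability is undecidable.
\item The approximable rational distributions are not recursively enumerable. In particular, approximability is undecidable.
\item No computable function of the target bounds the number of pswitches needed for every realizable target.
\item No computable function from rational targets to positive rationals bounds from below the distance of every non-approximable target from the realizable distributions.
\end{enumerate}
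\end{corollary}
\begin{proof}
Take $K=m=2$, and identify $\pi$ with its probability of state 1. Let $\mathcal H\subseteq\{0,1,2,\dots\}$ be the halting set, and put
\[
A=\{4^{-n}:n\in\mathcal H\},\qquad Z=\{0\}\cup\{4^{-n}:n\ge0\}\cup\{\tfrac12 4^{-n}:n\notin\mathcal H\}.
\]
A closed rational interval that misses 0 contains only finitely many powers of 2. It follows that $Z$ is effectively closed. Theorem \ref{main} reduces $\mathcal H$ to realizability and its complement to approximability. This proves the first two claims.

The targets on the slice are $c$-tight. By Theorem \ref{rigid}, a computable bound on their number of pswitches would let us decide their realizability by trying finitely many ladders. This proves the third claim.

With a computable lower bound on the distance, we could confirm that a target is approximable by finding one circuit closer than the bound. This contradicts the second claim.
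\end{proof}

The remaining question concerns which components are needed.

\begin{corollary}[Redundant Pswitches]
For rational switch sets on six states, it is undecidable whether a given pswitch can be removed without changing the set of realizable distributions.
\end{corollary}
\begin{proof}
Each circuit class is closed under substituting a circuit for a pswitch. So $S\cup\{a\}$ and $S$ realize the same distributions exactly when $a$ is realizable over $S$. Now apply Theorem \ref{six}.
\end{proof}

The same conclusions apply to other systems built from `min' and `max'. If states are times, a network describes events that fire on the first or the last of their inputs, and one signal may feed many events. An sp circuit is also a two-player game tree with independent random payoffs. In both settings, one fixed finite list of input distributions makes it undecidable which output distributions can occur.

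\section{Conclusion}
We studied which distributions a finite switch set generates in multivalued stochastic relay circuits. For one pswitch that takes both extreme states, the approximable distributions are described by a chain of inequalities. In the equality case of those inequalities, circuits behave like ladders, and with several pswitches this lets a switch set simulate a register machine. As a result, exact generation is undecidable with six states, and exact and approximate generation are undecidable for a fixed switch set with eleven states. The realizable slices are exactly the recursively enumerable sets with finitely many primes in their denominators.

Our switch sets are specially designed, and our hard targets are extremal in their first and last levels. The proofs do not settle exact generation with at most five states, or approximate generation for all smaller numbers of states. They also leave open whether the approximable part of a slice is always effectively closed.

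\end{document}
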